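\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Ts}{\mathsf T}
\newcommand{\Id}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eqd}{\overset{\mathrm d}{=}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Spiked continuum polymers: classification of Gibbs line ensembles and a characterization of the KPZ equation by time reversal}
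\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove two converse theorems for the continuum directed random polymer.
First we classify all line ensembles on $\mathbb N\times\R$ which have the Brownian Gibbs property with interaction $e^x$, without any growth, moment or stationarity assumption.
The extremal ones are in bijection with an explicit parameter set. Their top curves are the free energies of the continuum polymer with $(m,n)$-spiked boundary perturbation and their limits with infinitely many spikes.
Then we consider evolutions of height functions which are linear after the Hopf--Cole transformation, with a positive, continuous and spatially ergodic random kernel of superexponential decay.
We assume that Brownian motion is invariant, and that time reversal changes the sign of the height and transposes the kernel.
We show that every measurable semigroup of such kernels is the KPZ equation, up to the time scale and constant horizontal and vertical velocities.
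\end{abstract}

\section{Introduction}

The Kardar--Parisi--Zhang (KPZ) equation~\cite{KPZ86}
\[
\partial_t\mathcal F=\tfrac12\partial_x^2\mathcal F+\tfrac12(\partial_x\mathcal F)^2+\xi
\]
models an interface driven by space-time white noise $\xi$. Its Hopf--Cole solution is $\mathcal F=\ln\Zc$, where $\Zc$ solves the stochastic heat equation (SHE)
\begin{equation}\label{she}
\partial_t\Zc=\tfrac12\partial_x^2\Zc+\Zc\xi.
\end{equation}
One also calls $\Zc$ the partition function of the continuum directed random polymer (CDRP).

For certain random initial conditions, the Laplace transform of $\Zc$ is a Fredholm determinant.
Following~\cite{BCF14,BCFV15}, Talyig\'as and Vet\H o~\cite{TV20} introduced a two-sided family of this kind, the $(m,n)$-spiked boundary perturbation.
It consists of two O'Connell--Yor polymers which share a block of log-gamma weights.
They proved that its large time fluctuations follow the Borodin--P\'ech\'e distribution~\cite{BP08}.
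This family was found by taking limits of exact formulas. We ask whether it, and the equation~\eqref{she} itself, can be singled out by properties which involve no formula.

The narrow wedge solution at a fixed time is the top curve of the KPZ line ensemble, which has the Brownian Gibbs property with interaction $e^x$~\cite{CH16}.
Dimitrov~\cite{Dim22} proved that such an ensemble is determined by the law of its top curve, which leaves open which laws occur.
At zero temperature, Aggarwal and Huang~\cite{AH23} characterized the Airy line ensemble by the parabolic shape of its top curve, and further Gibbs ensembles were built from the Borodin--P\'ech\'e kernel in~\cite{Dim24}.
The positive temperature version of~\cite{AH23} is Conjecture~1.8 of Dauvergne and Syed~\cite{DS26}.

Our first result lists all Gibbs ensembles with interaction $e^x$.
The top curves of the extremal ones come from the spiked polymers of~\cite{TV20}, provided that infinitely many spikes are allowed.
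We assume nothing about the growth of the curves, and we determine exactly which parameters occur.
The conjecture of~\cite{DS26} follows from the case of no spikes.
The result is a random counterpart of Schoenberg's theorem~\cite{Sch51}, by which P\'olya frequency functions are convolutions of a Gaussian with one-sided exponential densities.
Here the SHE replaces the Gaussian, and the levels of the O'Connell--Yor polymer replace the exponentials.

Our second result uses the first one to characterize the KPZ equation.
Brownian motion is invariant for this equation, and reversing time in the stationary state changes the sign of the non-linearity.
We prove that, among spatially ergodic and rapidly decaying evolutions which are linear in $e^{\mathcal F}$, this symmetry forces~\eqref{she}.
Time reversal also enters the definition of energy solutions~\cite{GP18}, but there the equation is assumed in the form of a martingale problem.
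Related characterizations are those of the KPZ fixed point by spiked one-point laws~\cite{Vir20}, of the directed landscape by its fixed point marginals~\cite{DZ24}, and of the beta--gamma lattice polymers by a Burke property~\cite{CN18}.

We classify the ensembles by removing spikes one at a time, as poles are removed in~\cite{ASW52} and~\cite{Mat19}.
The tool is an infinite version of the two-level diffusions of Warren and O'Connell~\cite{War07,OC12}, whose algebra is that of the Baxter operator~\cite{PG92}.
When no spike is left, a reciprocity identity and Hadamard's theorem show that the top curve is parabolic, and we then run the SHE backwards.
That identity is a relative of the generating function identity in~\cite{EJS20}.
The use of commuting Brownian kernels follows~\cite{Vir20}, and the use of log-concavity for line ensembles follows~\cite{Wu25}.

Section~\ref{s:results} contains the definitions and the main results, Theorems~\ref{ThmClass} and~\ref{ThmRev}.
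The polymers are constructed in Section~\ref{s:kernels}.
In Section~\ref{s:class} we deduce Theorem~\ref{ThmClass} from four propositions, which are proved in Sections~\ref{s:spike}--\ref{s:entire}.
Theorem~\ref{ThmRev} is proved in Section~\ref{s:rev}.

\section{Models and main results}\label{s:results}

A kernel $K(y,x)$ acts on measures and on functions by $\zeta K(x)=\int\zeta(\d y)K(y,x)$ and $Kf(y)=\int K(y,x)f(x)\,\d x$.
We identify a measure with its density and write $\la\zeta,f\ra=\int f\,\d\zeta$.
The factors of a product are independent unless stated otherwise.
Brownian motions are two-sided with unit variance, and $W_\theta$ denotes one with drift $\theta$ and $W_\theta(0)=0$.

\subsection{The CDRP with infinitely many spikes}

Let $\Zc_t(y,x)$ be the Green's function of~\eqref{she} over a time interval of length $t$, with $\Zc_0$ the identity. For a continuous function $B$ put
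\[
R(B)(y,x)=\Id_{y<x}\,e^{B(x)-B(y)},\qquad \wt R(B)(y,x)=\Id_{y>x}\,e^{B(x)-B(y)}.
\]
Let $R_b=R(W_b)$ and $\wt R_\beta=\wt R(W_\beta)$.
By Lemma~\ref{lemTV}, the function $\delta_0R_{b_1}\cdots R_{b_m}\wt R_{\beta_1}\cdots\wt R_{\beta_n}$ is the $(m,n)$-spiked initial condition of~\cite{TV20}.
To take infinite products, we normalize the kernels as
\[
S_b(y,x)=pR_b(y,x+1/p),\qquad \wt S_\beta(y,x)=q\wt R_\beta(y,x-1/q),
\]
where $p=\max(1,-b-\frac12)$ and $q=\max(1,\beta-\frac12)$.

\begin{definition}
A \emph{parameter} $\omega=(b,\beta,t,d,c)$ consists of $t\ge0$, $d,c\in\R$ and two sequences of \emph{spikes} $b_1\ge b_2\ge\dots$ and $\beta_1\le\beta_2\le\dots$, each of them empty, finite or infinite, such that
\[
b_1<\beta_1,\qquad \sum_i\frac1{1+b_i^2}+\sum_i\frac1{1+\beta_i^2}<\infty.
\]
Missing entries are read as $b_i=-\infty$ and $\beta_i=\infty$.
We call $\omega$ \emph{admissible} if $t>0$, or both sequences are infinite, or $\sum_i(1+|b_i|)^{-1}+\sum_i(1+|\beta_i|)^{-1}=\infty$.
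\end{definition}

\begin{proposition}\label{propConstr}
For every parameter $\omega$, the random measures
$Z^{\omega,n}=e^c\delta_d\Zc_t\prod_{i\le n}S_{b_i}\wt S_{\beta_i}$,
with missing factors omitted, converge vaguely in law to an almost surely non-zero measure $Z^\omega$.
Different parameters give different laws.
\end{proposition}

\subsection{Gibbs line ensembles}

Let $L=(L_1,L_2,\dots)$ be random continuous functions $\R\to\R$, and write
\[
Z=e^{L_1},\qquad u_k=e^{L_{k+1}-L_k},\qquad u_0=0.
\]
The law of $L$ is a \emph{Gibbs measure} if the following holds for every box $\{1,\dots,k\}\times(x,x')$.
Given $L$ outside the box, its law inside has density proportional to $\exp(-\sum_{j\le k}\int_x^{x'}u_j)$ with respect to independent Brownian bridges.
Let $\Gc$ be the set of Gibbs measures and $\Gc_e$ the set of its extreme points.
Every Gibbs measure is a unique mixture of extremal ones~\cite[Chapter~7]{Geo11}.

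\begin{theorem}\label{ThmClass}
For every admissible $\omega$, there is a unique $\mu_\omega\in\Gc$ under which $e^{L_1}$ has the law of $Z^\omega$.
The map $\omega\mapsto\mu_\omega$ is a bijection from the admissible parameters onto $\Gc_e$.
Under $\mu_\omega$, almost surely for every $k$,
\begin{equation}\label{slopes}
\lim_{x\to\infty}\frac1x\sum_{j\le k}L_j(x)=\sum_{j\le k}b_j,\qquad
\lim_{x\to-\infty}\frac1x\sum_{j\le k}L_j(x)=\sum_{j\le k}\beta_j.
\end{equation}
\end{theorem}

In particular, suppose that for an extremal ensemble exactly $m$ of the first limits and $n$ of the second ones are finite.
Then its top curve is, up to shifts, the free energy of the $(m,n)$-spiked CDRP at some time $t>0$.

\begin{corollary}
If $L$ has a Gibbs law and $L_1(x)/|x|\to-\infty$ in probability as $|x|\to\infty$, then $L$ is a mixture over $t>0$ of affine shifts of KPZ$_t$ line ensembles.
If $L_1(x)/x^2\to-1/(2t)$ in probability for a fixed $t>0$, then $L$ is the KPZ$_t$ line ensemble plus an independent affine function.
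\end{corollary}

Indeed, by~\eqref{slopes} the extremal components have no spikes, and a translate of the KPZ$_t$ line ensemble has the law of an affine shift of it.
The second statement contains Conjecture~1.8 of~\cite{DS26}.

\subsection{Evolutions with time reversal symmetry}

Let $\Wb$ be the $\sigma$-finite distribution of $W_0$ plus a Lebesgue distributed constant.
A random kernel $K$ defines a forward and a backward step for height functions,
\[
h^+=\ln(e^hK),\qquad h^-=-\ln(Ke^{-h}).
\]
We consider the following conditions.
\begin{enumerate}
\item[(K1)] $K$ is positive and continuous. Its law is invariant and ergodic under the translations $(y,x)\mapsto(y+z,x+z)$.
\item[(K2)] For all $\rho,\varepsilon>0$, the function $K(y,x)e^{\rho|x-y|-\varepsilon|y|}$ is almost surely bounded.
\item[(K3)] If $h$ is distributed according to $\Wb$ independently of $K$, then $(h,h^+)$ and $(h^-,h)$ have the same distribution.
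\end{enumerate}
Condition (K3) says that the forward step preserves $\Wb$ and that the backward step is its time reversal.

\begin{theorem}\label{ThmRev}
The kernels $\Zc_t$, $t>0$, satisfy (K1)--(K3). Conversely:
\begin{enumerate}
\item[(a)] If $K$ satisfies (K1)--(K3), then $K(0,\cdot)\eqd e^c\Zc_t(d,\cdot)$ as processes, for some constants $t>0$ and $c,d\in\R$.
\item[(b)] Let $K_t$, $t>0$, satisfy (K1)--(K3) and $K_sK_t\eqd K_{s+t}$, with laws depending measurably on $t$.
Then there are $\alpha>0$ and $c,d\in\R$ such that, for all $t>0$,
\[
\big(K_t(y,x)\big)_{y,x\in\R}\eqd\big(e^{ct}\Zc_{\alpha t}(y,x-dt)\big)_{y,x\in\R}.
\]
\end{enumerate}
\end{theorem}

No moments of $K$ are assumed, and no spatial mixing beyond ergodicity.

\section{Construction of the polymers}\label{s:kernels}

The reflection $x\mapsto-x$ exchanges $R_b$ and $\wt R_{-b}$, and we use the mirror image of each statement without comment. Constants $C$ may change from line to line.

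We recall the Burke theorem of~\cite{MY01,OY01}. For independent Brownian motions $B,W$ with drifts $b<\theta$, let
\begin{equation}\label{burke}
I(x)=\int_x^\infty e^{B(y)-B(x)-W(y)+W(x)}\d y,\quad B^\sharp=B+\ln\frac I{I(0)},\quad W^\sharp=W-\ln\frac I{I(0)}.
\end{equation}
Then $(B^\sharp,W^\sharp)\eqd(B,W)$.
The variable $1/I(0)$ is gamma distributed with parameter $\theta-b$ and independent of $(B^\sharp,W^\sharp)$ on $[0,\infty)$.
Moreover $I(x)=\int_{-\infty}^xe^{W^\sharp(y)-W^\sharp(x)-B^\sharp(y)+B^\sharp(x)}\d y$.
Substitution gives
\begin{equation}\label{commute}
\begin{aligned}
R(B)R(W)&=R(W^\sharp)R(B^\sharp),& R(B)\wt R(W)&=\wt R(W^\sharp)R(B^\sharp),\\
R(B)e^{-W}&=I(0)e^{-W^\sharp},& e^{W^\sharp}R(B^\sharp)&=I(0)e^W.
\end{aligned}
\end{equation}
Hence the kernels $R_{b_i}$ and $\wt R_{\beta_j}$ all commute in law as long as $\max b_i<\min\beta_j$.

\begin{lemma}\label{lemTV}
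If $\max b_i<\min\beta_j$, then $\delta_0R_{b_1}\cdots R_{b_m}\wt R_{\beta_1}\cdots\wt R_{\beta_n}$ has the law of the $(m,n)$-spiked initial condition of~\cite{TV20}, with all drifts measured in the direction of increasing $x$.
\end{lemma}

\begin{proof}
We use induction on $n$.
For $x\ge0$, let $z_l(x)$ be the partition function from the corner of the log-gamma block to the point $x$ of row $l$.
Thus $\d z_l=z_l\circ\d B_l+z_{l-1}\d x$ with $z_0=0$.
Let $W^{(m)}$ be the Brownian motion of the next kernel $\wt R_\beta$.
Apply~\eqref{burke} to $(B_l,W^{(l)})$ for $l=m,\dots,1$, and call the results $I_l$, $B_l^\sharp$, $W^{(l-1)}$.
On $x\ge0$ the functions $z_l^\sharp=z_l\wt R(W^{(l)})$ satisfy
\[
z_l^\sharp=I_l(z_l+z_{l-1}^\sharp),\qquad \d z_l^\sharp=z_l^\sharp\circ\d B_l^\sharp+z_{l-1}^\sharp\d x.
\]
At $x=0$ this is the log-gamma recursion for a new column with weights $I_l(0)$.
These weights are independent of each other and of the $B_l^\sharp$ on $[0,\infty)$.
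On $x<0$ the kernel adds the ray above the new column, which carries the independent path $W^{(m)}|_{(-\infty,0]}$.
\end{proof}

We use the following known facts about the SHE, where $p_t$ is the heat kernel.
\begin{itemize}
\item The kernels $\Zc_t$ form a semigroup and are positive and continuous. The ratio $\Zc_t(y,x)/p_t(x-y)$ has mean one and grows at most polynomially. For bounded $t$, its distance from $1$ in any $L^r$ is $O(t^{1/4})$~\cite{AJRS22}.
\item The increments of $-\ln(\Zc_te^{-W_\theta})$ are those of a Brownian motion with drift $\theta$, and we have $\EE\ln\Zc_te^{-W_\theta}(0)=t(\theta^2/2-1/24)$~\cite{BG97,BQS11}.
\item If $b\to-\infty$ and $m=sp^2+O(1)$, then $S_b^m(y,x)\to\Zc_s(y,x)$ in $L^2$ when the Brownian motions are built from the white noise, see~\cite{Nic21} and~\cite[Theorem~3.9]{GRSS25}. This coupling commutes with translations.
\end{itemize}

The \emph{strip} of a non-zero random measure $\zeta$ is the interior of the set of $\theta$ such that $\la\zeta,e^{-\theta x}\ra<\infty$ almost surely. On the strip we define the \emph{symbol}
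\[
\Lambda_\zeta(\theta)=\EE\ln\la\zeta,e^{-W_\theta}\ra
\]
whenever the expectation exists. Write $\Lambda_K=\Lambda_{\delta_0K}$ and let $\Psi$ be the digamma function.
Our kernels preserve Brownian increments, so
\begin{equation}\label{symbol}
\Lambda_{\zeta K}=\Lambda_\zeta+\Lambda_K,\quad \Lambda_{R_b}=-\Psi(\theta-b),\quad \Lambda_{\wt R_\beta}=-\Psi(\beta-\theta),\quad\Lambda_{\Zc_t}=t\Big(\frac{\theta^2}2-\frac1{24}\Big).
\end{equation}
Multiplication by $R_b$ intersects the strip with $(b,\infty)$.

For a fixed Brownian path, $\ln\la\zeta,e^{-W_0-\theta x}\ra$ is convex in $\theta$.
If the strip contains $[-1,1]$, let $V(\zeta)\ge0$ be the expectation of its second difference at $-1,0,1$.
Then $V(\zeta\Zc_s)=V(\zeta)+s$, and $V(\zeta)=0$ only if $\zeta$ is almost surely a single atom.

For an open interval $J$, we say that $\zeta_n\to\zeta$ \emph{in} $J$ if $\zeta_n\to\zeta$ vaguely in law and $\la\zeta_n,e^{-\theta x}\ra$ is asymptotically tight for each $\theta\in J$.
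Multiplication by $R_b$ preserves this convergence, with $J$ replaced by $J\cap(b,\infty)$.

\begin{lemma}\label{lemLimit}
Let $K_n$ and $K$ be one of the following:
\begin{enumerate}
\item[(i)] products of kernels $S_b$, $\wt S_\beta$ with $\sum p^{-2}+\sum q^{-2}\to0$, and the identity;
\item[(ii)] $S_b^m$ with $b\to-\infty$ and $m=sp^2+O(1)$, and $\Zc_s$;
\item[(iii)] $\Zc_{s_n}$ with $s_n\to s\ge0$, and $\Zc_s$.
\end{enumerate}
If $\zeta_n\to\zeta$ in $J$, then $\zeta_nK_n\to\zeta K$ in $J$. In case (i), also $\EE|\ln K_ne^{-W_\theta}(0)|\to0$.

In the other direction, let $K'$ be any translation invariant kernel with $\PP(K'\Id_{[-1,1]}(0)<\varepsilon)\le\frac14$.
If the set $U$ contains the $1$-neighbourhood of the support of $\zeta$, then
\begin{equation}\label{tight}
\PP\big(\la\zeta,e^{-\theta x}\ra>M\big)\le2\,\PP\big(\la\zeta K',e^{-\theta x}\Id_U\ra>\tfrac12\varepsilon e^{-|\theta|}M\big).
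\end{equation}
\end{lemma}

\begin{proof}
The mean kernels $\EE K_n(0,\cdot)$ have asymptotically bounded exponential moments of every order.
It is therefore enough to show that $\sup_ye^{\rho|y|}\EE|K_nf(y)-Kf(y)|\to0$ for all $\rho$ and $f\in C_c(\R)$.
In cases (ii) and (iii), this follows from the facts above and dominated convergence.

In case (i), the mean kernel is a centred probability density whose variance tends to zero.
Hence $\kappa=K_ne^{-W_\theta}(0)$ has $\EE\kappa\to1$.
Since $\Lambda_{S_b}(\theta)=\ln p+\theta/p-\Psi(\theta+p+\frac12)=O(p^{-2})$, also $\EE\ln\kappa\to0$.
Thus $\EE(\kappa-1-\ln\kappa)\to0$, so $\kappa-1$ and $\ln\kappa$ tend to zero in $L^1$.
Taking $\theta=0$, we conclude from
\[
\EE|K_nf(y)-f(y)|\le\int\EE K_n(y,x)\,\EE\big|f(x)-f(y)e^{W_0(y)-W_0(x)}\big|\,\d x+|f(y)|\,\EE|\kappa-1|.
\]

For~\eqref{tight}, condition on $\zeta$.
The points $y$ with $K'\Id_{[y-1,y+1]}(y)<\varepsilon$ carry on average at most a quarter of the mass of $e^{-\theta y}\zeta(\d y)$.
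They therefore carry at most half of it with probability at least $\frac12$.
\end{proof}

By case (ii), the kernels $\Zc_s$ also commute in law with $R_b$ and $\wt R_\beta$ when they act on measures.

\begin{proof}[Proof of Proposition~\ref{propConstr}]
Let $J=(b_1,\beta_1)$.
Write $Z^{\omega,n}$ as $Z^{\omega,m}$ times the remaining factors.
For fixed large $m$, the first moment of these factors shows that $\la Z^{\omega,n},e^{-\theta x}\ra$ is tight for $\theta\in J$.
If $Z^{\omega,m_k}\to\zeta$ in $J$, then $Z^{\omega,n_k}\to\zeta$ for any $n_k\ge m_k$ by Lemma~\ref{lemLimit}(i).
So the whole sequence converges, and the limit does not depend on the order of the factors.

By~\eqref{commute} and the same lemma, the laws of $\ln\la Z^{\omega,n},e^{-W_\theta}\ra$ are Cauchy in the $L^1$ Wasserstein distance.
Hence $Z^\omega\ne0$ almost surely, and
\begin{equation}\label{Lomega}
\Lambda_{Z^\omega}(\theta)=c-d\theta+\Lambda_{\Zc_t}(\theta)+\sum_i\Big(\ln p_i+\frac\theta{p_i}-\Psi(\theta-b_i)\Big)+\sum_i\Big(\ln q_i-\frac\theta{q_i}-\Psi(\beta_i-\theta)\Big).
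\end{equation}
The poles of the meromorphic continuation determine the spikes successively. What remains determines $t,d,c$.
\end{proof}

\section{Classification of the Gibbs line ensembles}\label{s:class}

We first collect general properties of Gibbs measures.
The set $\Gc$ is invariant under translations, under reflection, and under adding one affine function to all curves.

\medskip\noindent\emph{Top curves.}
A Gibbs measure is determined by the law of $Z$~\cite[Theorem~1.1]{Dim22}.
Let $\Tc$ and $\Tc_e$ be the sets of laws of $Z$ under $\Gc$ and $\Gc_e$.
If an element of $\Tc_e$ is a mixture of elements of $\Tc$, then almost all of them are equal to it.
By~\cite{CH16}, $\delta_0\Zc_t\in\Tc$ for $t>0$.

\medskip\noindent\emph{Quasi-invariance.}
Let $\varphi=(\varphi_k)$ be compactly supported piecewise linear functions, only finitely many of them non-zero. Put
\[
\Jc_\varphi(L)=\exp\Big(-\sum_k\int\Big[\varphi_k'\,\d L_k+\tfrac12\varphi_k'^2\,\d x+(e^{\varphi_{k+1}-\varphi_k}-1)u_k\,\d x\Big]\Big).
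\]
A law is Gibbs if and only if
\begin{equation}\label{qi}
\EE[F(L+\varphi)\Jc_\varphi(L)]=\EE F(L)\quad\text{for all $\varphi$ and all $F\ge0$}.
\end{equation}
One direction is the Cameron--Martin theorem.
For the other, \eqref{qi} gives the conditional law of finitely many Faber--Schauder coefficients in a box given the rest, and one lets their number grow.
It suffices to prove~\eqref{qi} with $\le$, because that inequality for $-\varphi$ and the function $F(\cdot+\varphi)\Jc_\varphi$ is the opposite one.
The Gibbs property therefore passes to limits by Fatou's lemma.

\medskip\noindent\emph{Extremal measures.}
A Gibbs measure is extremal if and only if its tail $\sigma$-field is trivial.
It is then the limit of its conditional laws in growing boxes, for almost every boundary condition~\cite[Chapter~7]{Geo11}.
These conditional laws are increasing in the boundary condition~\cite[Lemmas~2.6 and~2.7]{CH16}.
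They are positively associated, by the FKG inequality for their discretizations.
Their densities with respect to Brownian bridges are log-concave.

We call an ensemble \emph{regular} if its finite-dimensional laws are log-concave and its centred increments are dominated in the convex order by those of independent Brownian motions.
Regularity is preserved by weak limits, and the means converge along such limits.
Extremal measures are thus regular, by Pr\'ekopa's theorem and by Harg\'e's inequality~\cite{Har04}.
The latter states that a log-concave perturbation of a Gaussian law, once centred, is dominated by the centred Gaussian in the convex order.
In a regular ensemble, $L_k(x)$ has exponential tails and the centred increments are sub-Gaussian.

\medskip\noindent\emph{Means.}
Let $m_k=\EE(L_1+\dots+L_k)$.
For a regular ensemble satisfying~\eqref{qi}, and a tent function $\rho$ of height one and width two,
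\begin{equation}\label{ibp}
m_k''=-\EE u_k,\qquad \Big\|\int\rho u_k\Big\|_2\le C\Big(k+\EE\int\rho u_k\Big).
\end{equation}
The first identity is the integration by parts formula of~\cite{DS26}.
To prove both, let $U=\int\rho u_k$ and $Y=\int\rho'\,\d(L_1+\dots+L_k)$, and take $F=1$ and $\varphi_j=r\rho\Id_{j\le k}$ in~\eqref{qi}.
For $r=1$, the Cauchy--Schwarz inequality gives $\EE e^{U/4}\le e^{\EE Y/2+Ck}$.
Differentiation at $r=0$ gives $\EE U=\EE Y$, and this works for tents of any width.

Hence, for $\mu\in\Gc_e$, each $m_k$ is strictly concave and $L_1+\dots+L_k-m_k=o(|x|)$ almost surely.
The strip of $Z$ is the non-empty interval $(b_*,\beta_*)=(m_1'(\infty),m_1'(-\infty))$, and the symbol is finite on it.

\medskip
Now let $\mu\in\Gc_e$ and $b<\beta_*$.
Given $L\sim\mu$ and independent driftless Brownian motions $B_k$, define new curves by
\begin{equation}\label{forward}
\d L_k^+=\d B_k+(b+A_k-D_{k-1})\d x,\qquad A_k=e^{L_k-L_k^+},\quad D_k=e^{L_{k+1}^+-L_k},\quad D_0=0.
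\end{equation}
For each $k$ this is a separate Riccati equation for $e^{L_k^+}$.
We start it from zero at a point $a$ and take the increasing limit as $a\to-\infty$.
Then $e^{L_1^+}=ZR_b$. The other limits are finite as well, because
\begin{equation}\label{riccati}
\d D_k=D_k\circ\d(B_{k+1}+bx-L_k)+(u_k-D_k^2)\d x,\quad\text{so}\quad D_k(x)\le e^w\Big(1+\int_{x-1}^xu_k\Big),
\end{equation}
where $w$ is the oscillation of $B_{k+1}+bx-L_k$ on $[x-1,x]$.
The curves $L^+$ are increasing in $L$ and in $b$. We denote their law by $Q_b\mu$.

Theorem~\ref{ThmClass} rests on the next four propositions.

\begin{proposition}\label{propAdd}
Let $\mu\in\Gc_e$ and $b<\beta_*$.
\begin{enumerate}
\item[(i)] $Q_b\mu\in\Gc$. The processes $\wh B_k$ defined by
\begin{equation}\label{backward}
\d L_k=\d\wh B_k+(b+A_k-D_k)\d x
\end{equation}
are independent driftless Brownian motions, independent of $L^+$.
\item[(ii)] The tail $\sigma$-field of $L^+$ is trivial. This remains true if the drift of $L_1^+$ is changed by a constant on $x>0$.
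\item[(iii)] Let $\sigma_k(\mu)=m_k'(\infty)$ and $\sigma_0=0$. If $b_*=-\infty$, then $\sigma_k=-\infty$ for all $k\ge1$. If $b\ge b_*$, then $\sigma_{k+1}(Q_b\mu)=b+\sigma_k(\mu)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{propRemove}
If $Z\in\Tc_e$ and $\beta_*<\infty$, then $Z\eqd Z^-\wt R_{\beta_*}$ for some $Z^-\in\Tc_e$.
\end{proposition}

\begin{proposition}\label{propCompact}
For each $n$, take a regular ensemble whose first $j_n+k_n$ curves have the Gibbs property, where $k_n\to\infty$. Let $L_k^n$ be its curve number $j_n+k$.
Assume that $\EE\int_Ju_0^n\to0$ for all compact $J$, where $u_0^n=e^{L_1^n-L_0^n}$, or $u_0^n=0$ if $j_n=0$.
Assume that $e^{L_1^n}$ converges vaguely in law to a non-zero $\zeta$ with non-empty strip.
Suppose that $L_1^n,\dots,L_k^n$ are tight for some $k\ge0$. Then the following hold along a subsequence.
\begin{enumerate}
\item[(a)] For every compact rational interval $J$, the variable $\ln\int_Je^{L_{k+1}^n}$ either is tight or tends to $-\infty$ in probability. In the first case we say that curve $k+1$ is \emph{present} on $J$.
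\item[(b)] If it is present arbitrarily far on both sides, then $L_{k+1}^n$ is tight.
\item[(c)] It is present on some interval.
\item[(d)] It is present arbitrarily far to the right, provided that the strip of $\zeta$ is unbounded below and $\PP(\zeta(x,\infty)>0)>0$ for all $x$.
\end{enumerate}
If all curves are tight, then $\zeta\in\Tc$. In particular, $\zeta\in\Tc$ if $\zeta$ has full support and strip $\R$.
\end{proposition}

\begin{proposition}\label{propEntire}
If $Z\in\Tc_e$ has strip $\R$, then $Z\eqd e^c\delta_d\Zc_t$ for some $t>0$ and $c,d\in\R$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{ThmClass}]
\emph{Step 1: every extremal measure is on the list.}
Let $Z\in\Tc_e$. Apply Proposition~\ref{propRemove} and its mirror image alternately, skipping a side whose strip end is infinite. We obtain
\begin{equation}\label{peel}
Z\eqd Z^{(n)}K_1\cdots K_n,\qquad K_i=S_{b_i}\wt S_{\beta_i},
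\end{equation}
where $Z^{(n)}\in\Tc_e$ has strip $(b_{n+1},\beta_{n+1})$.
The symbol of $Z^{(n)}$ is convex and $-\Psi''(x)\ge x^{-2}$.
Taking a second difference in~\eqref{symbol} therefore shows that the spikes satisfy the summability condition. In particular, the strips increase to $\R$.

Apply~\eqref{tight} to $Z^{(m)}\eqd Z^{(n)}K_{m+1}\cdots K_n$ with $m$ large. It gives $Z^{(n)}\to\zeta$ in $\R$ along a subsequence.
Choose $n=n(m)$ in this subsequence so large that $Z^{(n)}K_1\cdots K_m$ and $\zeta K_1\cdots K_m$ become close in law.
The first of these sequences is tight by~\eqref{tight} and~\eqref{peel}, and its limit points have the law of $Z$ by Lemma~\ref{lemLimit}(i). Hence
\begin{equation}\label{Zlimit}
\zeta K_1\cdots K_m\to Z\quad\text{as }m\to\infty,
\end{equation}
and $\zeta\ne0$ almost surely.

For $\varepsilon>0$, the measure $\zeta\Zc_\varepsilon$ is a limit of elements $Z^{(n)}S_b^m$ of $\Tc_e$. It belongs to $\Tc$ by Proposition~\ref{propCompact}.
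By Proposition~\ref{propEntire}, $\zeta\Zc_\varepsilon\eqd e^c\delta_d\Zc_t$ with random $(t,d,c)$ independent of the white noise.
We have $\EE t=V(\zeta)+\varepsilon$, and $V(\zeta)\le\lim V(Z^{(n)})<\infty$ by Fatou's lemma.
So $t$ is tight as $\varepsilon\to0$, and then so are $d$ and $c$.
Thus $\zeta$ has the same form with $t\ge0$.
By~\eqref{Zlimit}, $Z$ is a mixture of measures $Z^\omega$ with the spikes found above.

These $\omega$ are almost surely admissible.
Otherwise, say, $b$ is finite, $\sum1/q_i<\infty$ and $\PP(t=0)>0$.
Then~\eqref{Zlimit}, applied to $Z^{(n)}$ with $n$ large, shows that $Z^{(n)}$ vanishes on a half-line with positive probability. This is impossible.
Once Step 3 shows that $Z^\omega\in\Tc$, extremality gives $Z\eqd Z^\omega$ for a single admissible $\omega$.

\emph{Step 2: extremality without spikes.}
By Proposition~\ref{propEntire}, the extremal components of $\delta_0\Zc_t$ are of the form $e^{c'}\delta_{d'}\Zc_{t'}$.
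Comparing the values of $V$ gives $\EE t'=t$, so $\delta_0\Zc_{t+s}$ is extremal for some $s\ge0$.
It is a mixture of the elements $e^{c'}\delta_{d'}\Zc_{t'+s}$ of $\Tc$.
Hence $(t',d',c')$ is constant and $\delta_0\Zc_t\in\Tc_e$.

\emph{Step 3: existence.}
A finite sequence of spikes can be added afterwards by Proposition~\ref{propAdd}.
So we consider admissible $\omega$ in which each sequence is empty or infinite.
Let $\nu_n\in\Gc_e$ have the top curve $Z^{\omega,n}$, with $t$ replaced by any positive numbers $t_n\to t$. These top curves converge to $Z^\omega$.
We show by induction on $k$ that the first $k$ curves of $\nu_n$ are tight, for all such $\omega$ at once.

Assume this for $k$. Delete the first entry of each infinite sequence, and call the resulting approximations $\nu_n^-$.
If $\beta$ is empty, then~\eqref{Lomega} and admissibility give $\Lambda'(\theta)\to\infty$ as $\theta\to\infty$.
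The limit of the top curves then charges every left half-line with positive probability.
By (d), curve $k+1$ of $\nu_n^-$ is present arbitrarily far to the left.
The same holds on the right if $b$ is empty. In any case the curve is present somewhere, by (c).

Up to shifts, $\nu_n$ is obtained from $\nu_n^-$ by $Q_{b_1}$ if $b$ is infinite, and by its mirror image if $\beta$ is infinite.
In~\eqref{forward}, the function $e^{L_{k+1}^+}$ has the source $e^{L_{k+1}}$ and a quadratic damping with the tight coefficient $e^{-L_k}$ (no damping if $k=0$).
So if $L_{k+1}$ is present on $J$, then $L_{k+1}^+$ is bounded below in probability on every compact interval to the right of $J$. By (a), it is present there.
The mirror operation spreads presence to the left.
In every case curve $k+1$ of $\nu_n$ is present arbitrarily far on both sides, and (b) completes the induction. Thus $Z^\omega\in\Tc$.

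\emph{Step 4: extremality and slopes.}
Let $\omega^{(n)}$ be $\omega$ without the first $n$ entries of each sequence.
By Proposition~\ref{propAdd}, the extremal decomposition of $\mu_\omega$ is obtained from that of $\mu_{\omega^{(n)}}$ by adding these spikes.
The components of $\mu_{\omega^{(n)}}$ have no spikes in $(b_{n+1},\beta_{n+1})$.
Letting $n\to\infty$, we see that almost every component of $\mu_\omega$ has the same spikes as $\omega$.
The argument of Step 2 now shows that $\mu_\omega$ is extremal.

The map $\omega\mapsto\mu_\omega$ is injective by Proposition~\ref{propConstr}.
Finally, \eqref{slopes} follows from Proposition~\ref{propAdd}(iii) by induction on $k$, adding the largest spike last.
\end{proof}

\section{Adding and removing a spike}\label{s:spike}

The curves may decay arbitrarily fast. The next lemma finds points where their slopes are controlled by their heights, and it replaces a growth assumption.

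\begin{lemma}\label{lemGood}
Let $\mu\in\Gc_e$ have $\beta_*>0$. There are $a_n\to-\infty$ and $G_{k,n}\ge|a_n|$ such that, for every $k$ and all large $n$,
\[
\max_{j\le k}\sup_{[a_n,0]}|m_j'|\le C_kG_{k,n}^2,\qquad\max\big(\EE L_k(a_n),m_k(a_n)\big)\le-G_{k,n}/C_k.
\]
\end{lemma}

\begin{proof}
For $x\le0$ let $G_k(x)=1+|x|+\sum_{j\le k}(m_j(0)+xm_j'(0)-m_j(x))$.
Then $G_k'\le-1$ and $G_k''=\sum_{j\le k}\EE u_j$.
Both $|G_k'|/G_k^2$ and $G_k''/G_k'^2$ are integrable, so $|G_k'|\le G_k^2$ and $G_k''\le G_k^4$ outside a set of finite measure.
Choose $a_n$ outside these sets for all $k\le n$, and put $G_{k,n}=G_k(a_n)$. The first bound follows by convexity.

At $a_n$, Jensen's inequality gives $\EE L_{j+1}\le\EE L_j+4\ln G_k$ for $j\le k$. Also $\EE L_1\le-|a_n|/C$.
Every $\EE L_j$ with $j\le k$ thus lies between $\EE L_k-C\ln G_k$ and $-|a_n|/C+C\ln G_k$.
The definition of $G_k$ now gives $G_k\le-C\,\EE L_k+C\ln G_k$, and the second bound follows.
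\end{proof}

\begin{proof}[Proof of Proposition~\ref{propAdd}]
After subtracting $bx$ from all curves, we may assume that $b=0$.

\emph{Step 1: an identity on a finite interval.}
Start~\eqref{forward} at $a$, and let $a<a'<a''$.
On $[a',a'']$, consider the following $\sigma$-finite law $\mathbb Q$ of $(L_1^+,\dots,L_N^+,L_1,\dots,L_{N-1})$.
The curves $L^+$ have density $\exp(-\sum_{k<N}\int u_k^+)$ with respect to independent copies of $\Wb$, where $u_k^+=e^{L_{k+1}^+-L_k^+}$.
The $L_k$ solve~\eqref{backward} from right to left, with independent Brownian motions $\wh B_k$ and Lebesgue distributed values at $a''$.
We claim that the true law has a density with respect to $\mathbb Q$ which depends only on $L_N^+$ and on the values at $a'$ and $a''$.

By the Gibbs property and Girsanov's theorem, the two log-densities with respect to independent Brownian motions are
\begin{gather*}
\sum_{k\le N}\int\Big[(A_k-D_{k-1})\circ\d L_k^++\tfrac12\big(A_k+D_{k-1}-(A_k-D_{k-1})^2\big)\d x\Big]-\sum_{k<N}\int u_k,\\
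\sum_{k<N}\int\Big[(A_k-D_k)\circ\d L_k+\tfrac12\big(A_k+D_k-(A_k-D_k)^2\big)\d x\Big]-\sum_{k<N}\int u_k^+.
\end{gather*}
The first one holds up to a function of $L_N$ and the endpoint values.
We have $A_{k+1}D_k=u_k$ and $A_kD_k=u_k^+$. By the chain rule, the difference of the two lines is
\[
-\Big[\sum_{k<N}(A_k+D_k)\Big]_{a'}^{a''}+\int A_N\,\d L_N^+-\frac12\int A_N^2\,\d x.
\]
Integrating out $L_N$ proves the claim.

\emph{Step 2: proof of (i).}
Let $\varphi$ be as in~\eqref{qi}, and let $\eta_k$ be compactly supported step functions. Let both vanish for $k\ge N$.
We shall prove that
\begin{equation}\label{jointqi}
\EE\big[F(L^++\varphi,\d\wh B+\eta\,\d x)\,\Jc_\varphi(L^+)\,\mathcal E_\eta\big]\le\EE F(L^+,\d\wh B),\qquad\mathcal E_\eta=e^{-\sum_k\int(\eta_k\d\wh B_k+\frac12\eta_k^2\d x)},
\end{equation}
for bounded continuous $F\ge0$ depending on a bounded box.
As for~\eqref{qi}, equality then follows. The case $\eta=0$ is the Gibbs property. The case $\varphi=0$ identifies the Laplace transform of $\d\wh B$ given $L^+$.

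Let $[a_0,a'']$ contain the supports and the box.
The shift in~\eqref{jointqi} changes the solution of~\eqref{backward} by $\delta_k$, where $\delta_k(a'')=0$ and
\[
\delta_k'=\eta_k+A_k(e^{\delta_k-\varphi_k}-1)-D_k(e^{\varphi_{k+1}-\delta_k}-1).
\]
Hence $|\delta_k|\le M:=\|\varphi\|_\infty+\|\eta\|_1$.
To the left of $a_0$ we have $|\delta_k|'\ge e^{-M}(A_k+D_k)|\delta_k|$.
So $|\delta_k|\le Me^{-\Gamma_k}$ there, where $\Gamma_k(x)=e^{-M}\int_x^{a_0}(A_k+D_k)$.

To use Step 1, we must bring $\delta_k$ back to zero.
Start~\eqref{forward} at the point $a=a_n$ of Lemma~\ref{lemGood}, and let $h_k=G_{k,n}^{-2}$.
Going left from $a+2h_k$, add to $\eta_k$ the term
\[
\eta_k^\sharp=Mh_k^{-1}e^{-\Gamma_k}\operatorname{sgn}\delta_k
\]
until $\delta_k$ vanishes.
Then $|\delta_k|e^{\Gamma_k}$ decreases at rate at least $M/h_k$, so $\delta_k$ vanishes by the point $a+h_k$.
The added term is bounded, and given $L^+$ it is adapted from right to left.
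With $\eta+\eta^\sharp$ in place of $\eta$, \eqref{jointqi} is thus an equality under $\mathbb Q$, by the Girsanov and Cameron--Martin theorems.
The transformation fixes $L_N^+$ and the values at $a'=a+\min_kh_k$ and $a''$.
By Step 1, the equality also holds for the true law.

It remains to see that $\eta^\sharp$ has no effect in the limit.
By~\eqref{forward}, $L_k^+(a+2h_k)\le\max_{[a,a+2h_k]}L_k+O_\PP(1)$.
By Lemma~\ref{lemGood} and regularity, this is at most $-G_{k,n}/C+O_\PP(|a|^{1/2})$.
Again by~\eqref{forward}, the integral of $A_k$ is at least the increment of $L_k^+-B_k$.
Hence $\Gamma_k(a+2h_k)\ge G_{k,n}/C$ with probability tending to one.
Since $e^{-\Gamma_k}$ is monotone, \eqref{backward} gives
\[
\Big|\int\eta_k^\sharp\,\d\wh B_k\Big|+\int(\eta_k^\sharp)^2\le Ch_k^{-1}e^{-\Gamma_k(a+2h_k)}\big(1+\operatorname{osc}_{[a,a+2h_k]}L_k\big).
\]
The oscillation is $O_\PP(1)$, so the right-hand side tends to zero in probability. Fatou's lemma gives~\eqref{jointqi}.

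\emph{Step 3: proof of (ii).}
Let $E$ be a tail event of $L^+$ with positive probability.
Shift $(L,\d B)$ by $(\varphi,\eta\,\d x)$.
This changes finitely many $L_k^+$, by at most $M$, and not at all to the left of the supports.
To the right of the supports, the size of the change does not increase.
From any point there, add a drift $\pm\varepsilon$ to $B_k$ until the change vanishes. This takes time at most $M/\varepsilon$.
The Girsanov factor of the added drift tends to one in probability as $\varepsilon\to0$.

The combined transformation alters $L^+$ only in a bounded box, so it preserves $E$.
By Fatou's lemma, the analogue of~\eqref{jointqi} holds for $(L,\d B)$ conditioned on $E$.
Thus, given $E$, the ensemble $L$ is Gibbs and $B$ is an independent family of Brownian motions.
The conditional law of $L$ is absolutely continuous with respect to the extremal measure $\mu$, so it equals $\mu$.
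Hence $E$ is independent of $(L,B)$. Since $E$ is determined by $(L,B)$, we get $\PP(E)=1$.

\emph{Step 4: proof of (iii).}
We use the mirror image of Lemma~\ref{lemGood}. It shows that $\sigma_1<0$ implies $\sigma_k<0$.
Since any linear function may be added to the curves, the first claim follows.

For the second, let $m_k^+$ denote the means under $Q_b\mu$. Summing~\eqref{forward} and~\eqref{backward} gives
\[
(m_{k+1}^+-m_k)'=b+\EE A_{k+1},\qquad(m_j^+-m_j)'=\EE D_j.
\]
The first identity gives $\sigma_{k+1}(Q_b\mu)\ge b+\sigma_k(\mu)$.
The second, with Jensen's inequality, gives
$m_{k+1}^+\le m_1^++m_k+\sum_{j\le k}\ln(C+|m_j'|)$ on $x\ge0$.
Add a linear function so that $\sigma_1(\mu)<0$.
At the points of Lemma~\ref{lemGood} the logarithms are then $o(|m_k|)$.
Since $m_1^+$ has asymptotic slope $b$, the opposite inequality follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propRemove}]
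Write $\beta=\beta_*$. We first show that $\int_{-\infty}^0Ze^{-W_\beta}=\infty$ almost surely.
We have $m_1(x)-\beta x\ge m_1(0)$ for $x\le0$.
By Jensen's inequality, $\ln\int_{-T}^0Ze^{-W_\beta}$ is therefore at least $\ln T+m_1(0)$ plus a centred log-concave variable.
Such a variable is non-negative with probability at least $1/e$.
So the integral diverges with positive probability, and hence almost surely by tail triviality.

Let $b\uparrow\beta$ in~\eqref{forward}, keeping the $B_k$ fixed.
Then $L_1^+\to\infty$ locally uniformly, while $L_{k+1}^+$ increases to a finite limit $L_k^-$ by~\eqref{riccati}.
By Proposition~\ref{propAdd}(i), the ensemble $L^-$ is Gibbs, and $\d L_1=\d\wh B_1+(\beta-e^{L_1^--L_1})\d x$ with $\wh B_1$ a Brownian motion independent of $L^-$.
This is a linear equation for $Z$.
Its boundary term at $+\infty$ vanishes because $b_*<\beta$. Hence $Z=e^{L_1^-}\wt R_\beta$.

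By Proposition~\ref{propAdd}, each extremal component of $e^{L_1^-}$ gives an element of $\Tc$ when multiplied by $\wt R_\beta$.
Since $Z$ is extremal, almost every component can serve as $Z^-$.
\end{proof}

\section{Compactness}\label{s:compact}

\begin{proof}[Proof of Proposition~\ref{propCompact}]
We may assume that the first $k$ curves converge in law.
Let $m_j^n=\EE(L_1^n+\dots+L_j^n)$. By~\eqref{ibp}, $(m_j^n)''=\EE u_0^n-\EE u_j^n$.
So $m_j^n$ is concave up to $o(1)$ on compact sets, and $\EE\int_Ju_k^n$ is bounded.
Hence $\ln\int_Je^{L_{k+1}^n}$ is bounded above in probability. For $k=0$ this holds by assumption.

By regularity, this variable differs by $O_\PP(1)$ from the log-concave variable
\[
L_{k+1}^n(0)-\EE L_{k+1}^n(0)+\ln\int_Je^{\EE L_{k+1}^n}.
\]
Log-concave variables that are bounded above in probability have a subsequence which is tight or tends to $-\infty$. This proves (a).

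In the tight case, the centred part is tight and the last term is bounded.
Under the assumption of (b), concavity then bounds $m_{k+1}^n$ from below on compact sets.
The upper bounds on the integrals bound it from above.
So the means are equicontinuous, and (b) follows from regularity.

For $k=0$, (c) and (d) are immediate.
Let $k\ge1$, and suppose that curve $k+1$ is present nowhere on a right half-line.
There the limit of the first $k$ curves satisfies~\eqref{qi} with $u_k=0$, so $m_k$ is affine. Put
\[
F=\sum_{j<k}\Big(\frac jkm_k-m_j\Big)=\sum_{j<k}\frac{j(k-j)}2\,\EE(L_{j+1}-L_j).
\]
For $k\ge2$, \eqref{ibp} and Jensen's inequality give $F''=\sum_{j<k}\EE u_j\ge e^{F/C}$ with $C=\sum_jj(k-j)/2$.
If $F'$ were positive somewhere, $F$ would blow up at a finite point. So $F'\le0$.
The summands in the first expression for $F$ are convex, hence $m_1'$ is bounded below. This is also true for $k=1$.
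It contradicts the assumption of (d).

If the curve is present nowhere at all, the same argument in both directions gives $F'=0$, which contradicts $F''>0$.
For $k=1$ it makes $m_1$ affine, so that the strip is empty. This proves (c).

Finally, a limit of all curves satisfies~\eqref{qi} by Fatou's lemma.
\end{proof}

\section{Line ensembles without spikes}\label{s:entire}

In this section, $\mu\in\Gc_e$ has strip $\R$ and symbol $\Lambda$.
Let $W_{w,z}$ be a Brownian motion with $W_{w,z}(0)=0$, drift $w$ on $x<0$ and drift $z$ on $x>0$. Define
\[
\Phi(w,z)=\EE\la Z,e^{-W_{w,z}}\ra^{z-w}.
\]
We call $s\in(0,1)$ \emph{small} if $\EE e^{8s|L_1(0)|}<\infty$. Proposition~\ref{propEntire} follows from the next two statements.

\begin{proposition}\label{propBack}
There is an absolute constant $c_0>0$ with the following property.
If $\tau>0$ and $m_1'(-\tau\lambda)\le\lambda/2$ along a sequence $\lambda\to\infty$, then $Z\eqd Z^-\Zc_{c_0\tau}$ for some $Z^-\in\Tc_e$ with strip $\R$.
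\end{proposition}

This forces $c_0\tau\le V(Z)$. Applying it with a larger $\tau$, and also to the mirror image, we get
\begin{equation}\label{gauss}
|m_1'(x)|\ge|x|/C\quad\text{for all large }|x|.
\end{equation}

\begin{proposition}\label{propRecip}
For small $s$ and all $b\in\R$, we have $\Phi(b,b+s)\,\Phi(b+s,b)=1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{propEntire}]
We first extend both factors in Proposition~\ref{propRecip} to entire functions of $b$.
Let $(w,z)$ be $(0,s)$ or $(s,0)$, and let $I_N=\int_{-N}^NZe^{-W_{w,z}}$.
By~\eqref{gauss} and regularity, $\|I_{N+1}^{z-w}-I_N^{z-w}\|_2\le Ce^{-N^2/C}$.
The Girsanov factor which adds the drift $b$ on $[-N,N]$ is entire in $b$, with $L^2$ norm at most $e^{3N|b|^2}$.
Summing over $N$, we find that $\Phi(b+w,b+z)$ is entire and bounded by $\exp(C+C|b|^4)$.

By Proposition~\ref{propRecip}, $\Phi(b,b+s)$ has no zeros. By Hadamard's theorem, its logarithm is a polynomial.
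On the real line this polynomial is convex, and it is at most $C(1+b^2)$ by~\eqref{gauss}. So its degree is at most two.
Since $s^{-1}\ln\Phi(b,b+s)\to\Lambda(b)$ as $s\to0$, the symbol is quadratic, with $\Lambda''=t:=V(Z)>0$.

The hypothesis of Proposition~\ref{propBack} holds with $\tau=t/3$.
Otherwise $m_1(x)\le C-x^2/(4\tau)$ for $x<0$, and Jensen's inequality would give $\Lambda(\theta)\le(\tau+o(1))\theta^2$ as $\theta\to\infty$.
By iteration, $Z\eqd Z_k\Zc_{t-t_k}$ with $Z_k\in\Tc_e$ and $t_k=(1-c_0/3)^kt$.
By Lemma~\ref{lemLimit}, a subsequence of $Z_k$ converges to some $\zeta$, and $Z\eqd\zeta\Zc_t$.
Then $V(\zeta)=0$, so $\zeta=e^c\delta_d$. By extremality, $c$ and $d$ may be taken constant.
\end{proof}

Both propositions use repeated applications of $Q$.
Let $L^{(0)}\sim\mu$, and obtain $L^{(j)}$ from $L^{(j-1)}$ by~\eqref{forward} with a drift $\theta_j\in[\theta,\theta+2]$, for $1\le j\le n$.
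The key point is that the first $j$ curves of $L^{(j)}$ lie far above the others where the slope of $L_1^{(0)}$ is well below $\theta$. Put
\[
y_j=e^{L_{j+1}^{(j)}},\qquad f_j=e^{-L_{j+1}^{(j+1)}},\qquad f_{-1}=0.
\]
The interaction across this gap is $u_j^{(j)}=y_jf_{j-1}$. By~\eqref{forward} and~\eqref{backward},
\begin{equation}\label{yf}
\begin{aligned}
\d\ln y_j&=\d\wh B^{(j)}+(\theta_{j+1}+y_jf_j-y_{j+1}/y_j)\d x,\\
-\d\ln f_j&=\d B^{(j)}+(\theta_{j+1}+y_jf_j-f_{j-1}/f_j)\d x.
\end{aligned}
\end{equation}
The Brownian motions $\wh B^{(0)},\dots,\wh B^{(n-1)}$ are independent of each other and of $L^{(n)}$.
Given $x_0$, $h$ and $\ell$, we rescale by $x=x_0+hz$ and put
\[
\bar y_j(z)=h^je^{-\theta x}y_j(x),\qquad\bar f_j(z)=h^{1-j}e^{\theta x}f_j(x),\qquad M_j(z)=\int_z^\ell\bar y_j.
\]

\begin{lemma}\label{lemGap}
There is an absolute constant $C_0\ge1$ such that the following holds.
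Let $h\le\frac18$, $m_1'(x_0)\le\theta-5/h$ and $\ell\ge C_0n$.
Outside an event of probability $Cn\ell e^{-1/(Ch)}$, we have for $C_0n\le z\le\ell$
\[
M_j(z)\le M_0(0)e^{C_0n-4z}\quad(j\le n),\qquad\bar f_j(z)\le M_0(0)^{-1}e^{C_0n+3z}\quad(j<n).
\]
In particular, $\int_z^\ell\bar y_j\bar f_j$ and $\int_z^\ell\bar y_j\bar f_{j-1}$ are at most $4e^{2C_0n-z}$.
\end{lemma}

\begin{proof}
Include the drifts $\theta_{j+1}-\theta$ in the Brownian motions of~\eqref{yf}.
We work on the event that all of these, and also $L_1^{(0)}-m_1$, oscillate by at most one on every unit $z$-interval in $[0,\ell]$.
Its complement has the stated probability. Drop the bars and normalize $M_0(0)=1$.
The assumption on $m_1'$ gives $y_0(z+z')\le e^{1-4z}y_0(z')$, so $M_0(z)\le e^{1-4z}$.
For $z\le z'\le z+1$, \eqref{yf} gives
\begin{gather}
e^{-1-\int_z^{z'}y_jf_j}\int_z^{z'}y_{j+1}\le y_j(z)\le e\Big(y_j(z')+\int_z^{z'}y_{j+1}\Big),\label{yineq}\\
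f_j(z')\le e\Big(f_j(z)+\int_z^{z'}f_{j-1}\Big),\qquad\frac1{f_j(z')}\ge e^{-1-\int_z^{z'}f_{j-1}/f_j}\int_z^{z'}y_j.\label{fineq}
\end{gather}

Let $z_j$ be the largest $z$ with $M_j(z)\ge e^{-3z-3j}$, and define $z_j'$ by $M_j(z_j')=M_j(z_j)/2$. Then $z_j'\le z_j+1$.
Put $w_j=11n+10+2j$ and $z_{-1}'=0$. We prove by induction that $z_j$ exists, that $z_j\ge z_{j-1}'$, and that
\[
M_j(z)\le e^{1-4z+6j}\quad\text{for }z\ge w_j,\qquad f_{j-1}(z)\le e^{3z+5j}\quad\text{for }z\ge z_{j-1}'.
\]
This holds for $j=0$. Assume it for some $j<n$. The bound on $M_j$ gives $z_j<w_j$.

\emph{The bound on $f_j$.}
Either $f_j\le f_{j-1}$ somewhere on $[z_j,z_j']$, or the second inequality in~\eqref{fineq} gives $f_j(z_j')\le2e^{2+3z_j+3j}$.
In both cases $f_j(z_*)\le e^{3z_*+5j+3}$ at some $z_*\in[z_j,z_j']$.
Iterating the first inequality in~\eqref{fineq}, we get for $z\ge z_*$
\[
f_j(z)\le e^{z-z_*+1}f_j(z_*)+\int_{z_*}^ze^{z-v+1}f_{j-1}(v)\,\d v\le e^{3z+5j+5}.
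\]

\emph{The bound on $M_{j+1}$.}
Integration by parts now gives $\int_z^\ell y_jf_j\le4e^{11j+6-z}\le1$ for $z\ge w_j+1$.
Integrating the left inequality of~\eqref{yineq} gives $M_{j+1}(z)\le e^2M_j(z-1)$ for $z\ge w_{j+1}$, as required.

\emph{The point $z_{j+1}$.}
Integrate the right inequality of~\eqref{yineq}, with $z'=z+1$, over $[z_j',z_j'+1]$. This gives
\[
eM_{j+1}(z_j')\ge M_j(z_j')-(1+e)M_j(z_j'+1)\ge\big(\tfrac12-(1+e)e^{-3}\big)e^{-3z_j'-3j}.
\]
The bracket exceeds $e^{-2}$, so $z_{j+1}\ge z_j'$. The induction is complete, and $C_0=30$ suffices.
\end{proof}

We also need the last bound in expectation.
If $U=\int\rho u_j^{(j)}$ is as in~\eqref{ibp}, then
\begin{equation}\label{toMean}
\EE U\le\varepsilon+C\,\PP(U>\varepsilon)^{1/2}(n+\EE U)\quad\text{for every }\varepsilon>0,
\end{equation}
because $L^{(j)}$ is extremal.

\begin{proof}[Proof of Proposition~\ref{propBack}]
Take all drifts equal to $\theta=\lambda$, and put
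\[
x_0=-\tau\lambda,\quad h=\frac{10}\lambda,\quad\ell=\lambda^3,\quad q=\lambda-\frac12,\quad s=\frac\tau{100C_0},\quad n=\lfloor sq^2\rfloor,\quad r=x_0+h\ell.
\]
The point $x=-\tau\lambda/2$ corresponds to $z\ge5C_0n$.
By Lemma~\ref{lemGap}, $\sum_j\int_{-\tau\lambda/2}^ry_jf_j\to0$ in probability.
Solve the first equation of~\eqref{yf} from a point $r'\in[r-h,r]$. Uniformly for $-\tau\lambda/2\le x\le r'$, we get
\begin{equation}\label{expand}
y_i(x)=(1+o_\PP(1))\Big[(y_n\Id_{\le r'})\wt R_\lambda^{n-i}(x)+\sum_{j=i}^{n-1}y_j(r')\wt R_\lambda^{j-i+1}(r',x)\Big],
\end{equation}
where the kernels are built from the $\wh B^{(j)}$.

On the event of Lemma~\ref{lemGap}, the rescaled kernels are at most $e^{2\ell+n}$.
The average over $r'$ of the rescaled sum in~\eqref{expand} is thus at most $nM_0(0)e^{(C_0+1)n+4-2\ell}$.
For $x=O(\lambda)$, the factor $M_0(0)$ and the rescaling contribute only $e^{O_\PP(\lambda^2)}$ to $q^{-i}y_i(x)$. So the sum is negligible.

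Define
\[
\zeta_\lambda(y)=q^{-n}y_n(y+n/q)\,\Id\{-\tau\lambda/4\le y+n/q\le r\}.
\]
This measure is independent of the kernels. Locally uniformly in $x$,
\begin{equation}\label{approx}
q^{-i}y_i(x+i/q)=(1+o_\PP(1))\,\zeta_\lambda\wt S_\lambda^{n-i}(x)+o_\PP(1).
\end{equation}
Moreover, \eqref{expand} gives $Z\ge(1-o_\PP(1))\zeta_\lambda\wt S_\lambda^n$ on $[-\tau\lambda/2,r]$. This interval contains the $1$-neighbourhood of the support of $\zeta_\lambda$.
By~\eqref{tight}, $\zeta_\lambda\to\zeta$ in $\R$ along a subsequence.
Taking $i=0$ in~\eqref{approx} gives $Z\eqd\zeta\Zc_s$. In particular $\zeta\ne0$.

For $i=\lfloor n/2\rfloor$, the left-hand side of~\eqref{approx} converges to $\zeta\Zc_{s/2}$.
By Lemma~\ref{lemGap} and~\eqref{toMean}, the mean of $u_i^{(i)}$ has vanishing integrals over bounded neighbourhoods of $i/q$.
Proposition~\ref{propCompact}, with $j_n=i$, therefore gives $\zeta\Zc_{s/2}\in\Tc$.

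For each extremal component $Z^-$ of $\zeta\Zc_{s/2}$, we have $Z^-\Zc_{s/2}\in\Tc$.
This follows from Proposition~\ref{propCompact} applied to $Z^-S_b^m$.
Since $Z$ is an extremal mixture of these laws, the claim holds with $c_0=1/(200C_0)$.
\end{proof}

For Proposition~\ref{propRecip} we need a sum rule.
Say that $\nu\in\Gc_e$ has \emph{type} $b_1>\dots>b_k$ if its strip is unbounded above and $\sigma_j(\nu)=b_1+\dots+b_j\in\R$ for $j\le k$.
In that case let $H(\nu)$ be the increasing limit of $m_k(x)-x\sum_{j\le k}b_j$ as $x\to\infty$.

\begin{lemma}\label{lemSum}
If $\nu$ has type $b_1>\dots>b_k$ and $\theta>b_1$, then $Q_\theta\nu$ has type $\theta>b_1>\dots>b_k$, and
\[
H(Q_\theta\nu)=H(\nu)+\Lambda_\nu(\theta)+\sum_{j\le k}\Psi(\theta-b_j).
\]
\end{lemma}

\begin{proof}
By monotone convergence, $\EE L_1^+(x)-\theta x\to\Lambda_\nu(\theta)$.
It remains to show that $\EE\ln D_j(x)\to\Psi(\theta-b_j)$ for $j\le k$.

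By~\eqref{ibp}, $\int_x^\infty\EE u_j\to0$.
By~\eqref{qi}, every limit of the increments of $L_j$ near $x$ is therefore a Brownian bridge on each interval, given its total increment.
By regularity, its average slope over a length $T$ has mean $b_j$ and variance at most $1/T$.
So the limit is a Brownian motion with drift $b_j$.

Let $X=B_{j+1}+\theta x-L_j$. By~\eqref{riccati}, for $x'<x$,
\[
\frac1{D_j(x)}\le\frac{e^{X(x')-X(x)}}{D_j(x')}+\int_{x'}^xe^{X(y)-X(x)}\d y.
\]
With $x'=0$, this and the upper bound in~\eqref{riccati} show that $\ln D_j(x)$ is bounded in $L^2$.
With $x'=x-T$, it becomes an equality as $x\to\infty$, because the source $u_j$ vanishes.
Letting $T\to\infty$ and using~\eqref{burke}, we see that $D_j(x)$ converges to a gamma variable with parameter $\theta-b_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propRecip}]
Write $Z^+(x)=e^{W(x)}I_x$, where $I_x=\int_{-\infty}^xZe^{-W}$ and $W$ drives the first curve in~\eqref{forward}.
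Tilt $Q_b\mu$ by $Z^+(x)^s$.
The result is Gibbs on $(-\infty,x)$, and it dominates $Q_b\mu$ by positive association.
By Girsanov's theorem, it converges as $x\to\infty$ to the following law $\mu^*$.
Run~\eqref{forward} with $W=W_{b,b+s}$ for the first curve and drift $b$ for the others, and weight by $I_\infty^s/\Phi(b,b+s)$.
Thus $\mu^*$ is Gibbs. It is extremal by Proposition~\ref{propAdd}(ii), and it has type $b+s$. We claim that
\begin{equation}\label{sandwich}
Q_b\mu\le\mu^*\le Q_{b+s}\mu
\end{equation}
in the stochastic order.

Only the second inequality needs proof.
By monotonicity in the drifts, $\mu^*\le\nu$ for some law $\nu$ which is absolutely continuous with respect to $Q_{b+s}\mu$.
Resample both sides in growing boxes.
This preserves the order and leaves $\mu^*$ fixed, while $\nu$ converges to $Q_{b+s}\mu$ by tail triviality.

Next we show that the top curves of $\mu^*$ and $Q_{b+s}\mu$ have the same law.
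Let $\Delta=\Lambda_{Q_{b+s}\mu}-\Lambda_{\mu^*}\ge0$. By~\eqref{sandwich}, it suffices to show that $\Delta$ vanishes somewhere.
Apply $Q_{\theta_1},\dots,Q_{\theta_n}$, with $b+1<\theta_1<\dots<\theta_n<b+2$, to both $Q_b\mu$ and $\mu^*$.
By Lemma~\ref{lemSum} and~\eqref{symbol}, the resulting values of $H$ are
\[
H(Q_b\mu)+\sum_i\Lambda(\theta_i)\qquad\text{and}\qquad H(\mu^*)+\sum_i\big(\Lambda(\theta_i)-\Delta(\theta_i)\big).
\]
Here $H(Q_b\mu)=\Lambda(b)$ and $H(\mu^*)\le\Lambda(b+s)$.
The two ensembles are still ordered. Comparing their functions $m_{n+1}$ at a point $x$ gives
\[
\sum_{i\le n}\Delta(\theta_i)\le C+sx+\int_x^\infty(y-x)\,\EE u_{n+1}(y)\,\d y,
\]
where $u_{n+1}$ belongs to the first ensemble.

Take $x=n^{2/3}$.
For $y\ge x$, \eqref{gauss} allows us to use Lemma~\ref{lemGap} with $\theta=b$, $x_0=y/2$, $h=C/y$ and $\ell=y/h$.
The point $y$ corresponds to a value of $z$ of order $y^2\gg n$.
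By~\eqref{toMean}, $\int_y^{y+1}\EE u_{n+1}\le Ce^{-y/C}$.
Hence $n\min_{[b+1,b+2]}\Delta=O(n^{2/3})$, and the minimum is zero.

Finally, compute $\EE Z^+(x)^{-s}$ under both laws.
The factor $e^{-sW(x)}$ changes the drift on $[0,x]$ from $b+s$ to $b$, and it produces the same constant in both cases.
After division by this constant, the expectation under $Q_{b+s}\mu$ tends to $\Phi(b+s,b)$ as $x\to\infty$.
Under $\mu^*$ it equals $\EE(I_\infty/I_x)^s/\Phi(b,b+s)$, where now $W$ has drift $b$ up to $x$ and drift $b+s$ afterwards.
This tends to $1/\Phi(b,b+s)$ by dominated convergence.
\end{proof}

\section{Characterization of the KPZ equation}\label{s:rev}

Let $b<0<\beta$, and let $\Wb_{\beta,b}$ be the distribution of $h=h(0)+W_{\beta,b}$, where $h(0)$ has the density $e^{-(\beta-b)v}$, $v\in\R$.
Under compactly supported shifts, $\Wb_{\beta,b}$ has the same Cameron--Martin factors as $\Wb$.
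For a measure $\nu$, define
\[
\Ts_{\beta,b}(\nu)=\exp\big(-\la\nu,e^{-h}\ra\big)\,\Wb_{\beta,b}(\d h).
\]
We regard this as an unnormalized distribution of $e^h$, and we extend $\Ts_{\beta,b}$ linearly to distributions of $\nu$.
The operation places one Gibbs curve above the floor $\nu$.
Under $\Ts_{\beta,b}(\delta_0)$, the variable $e^{-h(0)}$ is gamma distributed with parameter $\beta-b$.
By Lemma~\ref{lemTV}, $\Ts_{\beta,b}(\delta_0)$ is therefore $\Gamma(\beta-b)$ times the law of the $(1,1)$-spiked initial condition $\delta_0R_b\wt R_\beta$.

The link between time reversal and line ensembles is that $K$ commutes with this operation.

\begin{proposition}\label{propKink}
If $K$ satisfies (K1)--(K3), there is a constant $a=a_K(\beta,b)\in(0,\infty)$ such that
\begin{equation}\label{TK}
\Ts_{\beta,b}(\nu K)=a\,\Ts_{\beta,b}(\nu)K\quad\text{for all }\nu.
\end{equation}
Condition (K3) and identity~\eqref{TK} also hold for translations, positive constants, $\Zc_t$, and $R_{-\lambda}$, $\wt R_\lambda$ with $\lambda>\max(\beta,-b)$.
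In these cases $a=\exp(-\int_b^\beta\Lambda_K)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{ThmRev}]
The kernel $\Zc_t$ is a translation covariant function of white noise, so it is ergodic.
It satisfies (K1) and (K2) by the facts in Section~\ref{s:kernels}, and (K3) by Proposition~\ref{propKink}.

\emph{Step 1: $K$ produces Gibbs ensembles.}
Let $0<\lambda_1<\dots<\lambda_n$ and $\Ts_i=\Ts_{\lambda_i,-\lambda_i}$. Repeated use of~\eqref{TK} shows that the law of
\[
Z_n=\delta_0\prod_{i\le n}S_{-\lambda_i}\wt S_{\lambda_i}\;K
\]
is proportional to $\Ts_1\cdots\Ts_n(C_n\delta_0K)$ for a constant $C_n$.
So $\ln Z_n$ is the top one of $n$ curves above a random floor.
Given the floor, the first $n-1$ curves have the Gibbs property.
The ensemble is also regular, since its density with respect to $\prod_i\Wb_{\lambda_i,-\lambda_i}$ is log-concave.

Fix $r>0$ and take all $\lambda_i$ sufficiently close to $\frac12+\sqrt{2n/r}$.
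By Lemma~\ref{lemLimit} and (K2), $Z_n\to\delta_0\Zc_rK$. This limit has full support and strip $\R$.
The conditional laws of $Z_n$ given the floor are tight as random probability measures, because their means converge.
Along a subsequence, we may realize them so that they converge almost surely.
By Proposition~\ref{propCompact}, almost every limit belongs to $\Tc$.
Proposition~\ref{propEntire} then gives
\begin{equation}\label{mix}
\delta_0\Zc_rK\eqd e^c\delta_d\Zc_T
\end{equation}
with random $(T,d,c)$ independent of the white noise.

\emph{Step 2: the parameters are deterministic.}
Put
\[
A(\beta,b)=\exp\Big(-\int_b^\beta\Big[c-d\theta+(T-r)\Big(\frac{\theta^2}2-\frac1{24}\Big)\Big]\d\theta\Big).
\]
Let $b'<b$ and $\beta'>\beta$.
The measure $\Ts_{\beta,b}\Ts_{\beta',b'}(\delta_0)$ has finite positive mass, which is a negative moment of a convergent Brownian exponential functional.
Apply $\Ts_{\beta,b}$ and $\Ts_{\beta,b}\Ts_{\beta',b'}$ to both sides of~\eqref{mix}, and compare total masses using~\eqref{TK}. We get
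\[
\EE A(\beta,b)=a_K(\beta,b),\qquad\EE\big[A(\beta,b)A(\beta',b')\big]=a_K(\beta,b)\,a_K(\beta',b').
\]
Write $A_u=A(\beta+u,b-u)$ and $a_u=\EE A_u$ for $u\ge0$.
The graph of $u\mapsto a_u$ has at most countably many isolated points.
For any other $u$, choose $u_j\ne u$ with $(u_j,a_{u_j})\to(u,a_u)$.
Fatou's lemma gives $\EE A_u^2\le a_u^2$, so $A_u$ is deterministic.
By continuity, $A(\beta,b)=a_K(\beta,b)$ almost surely for all $\beta,b$.

Hence $t=T-r$, $d$ and $c$ are deterministic and do not depend on $r$:
\begin{equation}\label{wedge}
\delta_0\Zc_rK\eqd e^c\delta_d\Zc_{r+t}\quad\text{for all }r>0.
\end{equation}
Letting $r\to0$ proves (a). We have $t>0$ because $K(0,\cdot)$ is a function.

\emph{Step 3: second moments.}
In case (b), \eqref{wedge} shows that the three parameters of $K_t$ are additive in $t$. Being measurable, they are linear.
After a normalization, $\delta_z\Zc_rK_t\eqd\delta_z\Zc_{r+t}$ for all $z$ and all $r\ge0$.
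In particular, $K_t$ and $\Zc_t$ have the same one-point laws.

For bounded compactly supported $f$, consider the symmetric integrable function
\[
D(y,y')=\EE[K_tf(y)K_tf(y')]-\EE[\Zc_tf(y)\Zc_tf(y')].
\]
For all $z$ and $r$, it is orthogonal to
\[
\EE[\Zc_r(z,y)\Zc_r(z,y')]=2p_{2r}(y+y'-2z)\,g_r(y-y').
\]
Here $g_r$ is the kernel from zero of $\exp(r(\partial^2+\delta_0))$, whose Laplace transform in $r$ is $e^{-\sqrt\lambda|v|}/(2\sqrt\lambda-1)$ for $\lambda>\frac14$.
Take the Fourier transform in $z$, cancel the Gaussian factor, and take the Laplace transform in $r$.
The Fourier transform of $D$ in $y+y'$ is then an even function of $v=y-y'$ which is orthogonal to all $e^{-\sqrt\lambda|v|}$.
So $D=0$ almost everywhere.
Therefore $\la\nu K_t,f\ra$ and $\la\nu\Zc_t,f\ra$ have the same first two moments, for all bounded real $\nu$ and all bounded integrable real $f$.

\emph{Step 4: replacement.}
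Fix finitely many $\nu_l,f_l\in C_c^\infty(\R)$, and let $\varepsilon=t/n$.
In the characteristic function of $(\la\nu_lK_\varepsilon^n,f_l\ra)_l$, replace the factors $K_\varepsilon$ by $\Zc_\varepsilon$ one at a time.
It suffices to show that each replacement changes it by $o(\varepsilon)$, uniformly in the step.

At step $j$, we condition on $F_l=\nu_lK_{j\varepsilon}$ and $G_l=\Zc_{t-(j+1)\varepsilon}f_l$.
By Step 3 and the standard moment bounds for the SHE, for every $k$,
\[
\|F_l(y)\|_k\le C,\qquad\|G_l(x)\|_k\le Ce^{-2|x|},\qquad\|F_l(y)-F_l(y')\|_2\le C|y-y'|^{1/2}.
\]
Let $X(F,G)=\la F(M-\EE M),G\ra$, where $M$ is $K_\varepsilon$ or $\Zc_\varepsilon$.
For independent $F$ and $G$, the It\^o isometry and Step 3 give, in both cases,
\begin{equation}\label{ito}
\|X(F,G)\|_2^2\le C\int_0^\varepsilon\int_\R\big(p_u*\|F\|_2\big)^2\big(p_{\varepsilon-u}*\|G\|_2\big)^2\,\d x\,\d u.
\end{equation}
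Thus $X_l=X(F_l,G_l)$ has $\|X_l\|_2\le C\varepsilon^{1/2}$.
The one-point laws give $\|X_l\|_{10}\le C\varepsilon^{1/4}$.
By H\"older's inequality, $\EE|X_l|^3\le\|X_l\|_2^{7/4}\|X_l\|_{10}^{5/4}=O(\varepsilon^{19/16})$.

It remains to compare the conditional covariances of the $X_l$.
Split $\R$ into intervals $J$ of length $\varepsilon^{1/8}$ with centres $y_J$, and let $\bar F_l=\sum_JF_l(y_J)\Id_J$. Then
\[
X_l-X(1,\bar F_lG_l)=X(F_l-\bar F_l,G_l)+\sum_JF_l(y_J)\big[X(\Id_J,G_l\Id_{J^c})-X(\Id_{J^c},G_l\Id_J)\big].
\]
By~\eqref{ito}, the first term has $L^2$ norm $O(\varepsilon^{9/16})$, and each bracket has $L^2$ norm $O(\varepsilon^{3/4}e^{-|y_J|})$.
The total is $o(\varepsilon^{1/2})$.
By Step 3 and polarization, the variables $X(1,\bar F_lG_l)$ have the same conditional covariances for both kernels.
A second order Taylor expansion now shows that the replacement costs $o(\varepsilon)$.
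Hence $K_t\eqd\Zc_t$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propKink}]
We show that, for some $a\in(0,\infty)$,
\begin{equation}\label{kink}
\int\Wb_{\beta,b}(\d h)\,\EE F(h^-,h)=a\int\Wb_{\beta,b}(\d h)\,\EE F(h,h^+)\quad\text{for all }F\ge0.
\end{equation}
The choice $F(h_1,h_2)=\exp(-\la\nu,e^{-h_1}\ra)G(h_2)$ then gives~\eqref{TK}.
We may assume that $F$ is bounded, continuous and local, and compactly supported in $(h_1(0),h_2(0))$.

For $M,M'>0$, weight $\Wb$ by $\exp(bh(M)-\beta h(-M'))$.
Up to a constant, this gives a measure $\Wb^{M,M'}$ which is $\Wb_{\beta,b}$ with the drift switched off outside $[-M',M]$.
Let $D=h_2-h_1$ and $\chi=\psi(D(M))\psi(D(-M'))$, where $0\le\psi\in C_c(\R)$.
Applying (K3) with the weight placed on $h_1$, we get
\[
\int\Wb^{M,M'}(\d h)\,\EE\big[F\chi e^{-bD(M)+\beta D(-M')}\big](h^-,h)=\int\Wb^{M,M'}(\d h)\,\EE[F\chi](h,h^+).
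\]

Realize all the paths $h$ with one driftless Brownian motion $W$.
By (K2), the value of $F$ converges almost surely to its value in~\eqref{kink} as $M,M'\to\infty$.
Also by (K2), $\psi(D(M))$ changes by $o(1)$ if $h$ is replaced by $W(x)+b\min(x-M,0)$.
After this replacement, $D(M)$ is a stationary function of $K$ and of the increments of $W$.
That pair is ergodic, being the product of an ergodic and a mixing system.
The same holds at $-M'$.

Now average $M$ and $M'$ independently over $[N,2N]$, and let $N\to\infty$.
By the ergodic theorem, the factors next to $F$ become constants on both sides. They are positive for a suitable $\psi$. This proves~\eqref{kink}.

The proof used (K2) only for one $\rho>\max(\beta,-b)$, and continuity only for $h^\pm$.
It therefore applies to $R_{-\lambda}$ and $\wt R_\lambda$, which satisfy (K3) by the second line of~\eqref{commute}.
For translations and constants, \eqref{kink} is the Cameron--Martin formula.
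Comparing masses in~\eqref{TK} for $\nu=\delta_0$ gives $a=\EE\la\delta_0K,e^{-W_{\beta,b}}\ra^{b-\beta}$.
For $R_{-\lambda}$ this equals $\Gamma(\beta+\lambda)/\Gamma(b+\lambda)=\exp(-\int_b^\beta\Lambda_K)$, and the other cases are computed in the same way.

Both (K3) and~\eqref{kink} are preserved by products of independent kernels, and the constants multiply.
They pass to the limit $S_{-\lambda}^m\to\Zc_t$, since $h^\pm$ converge pointwise in probability and the symbols converge.
\end{proof}

\end{document}
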